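# A CONSTANT SHIFT DEFEATS COVARIANCE-BASED CORRECTIONS IN A COIN-FLIP MARKET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An automated search proposes trading rules, reads their scores and proposes more. Its best score is then compared with a threshold computed from the number of rules tried and their estimated covariance. A recent impossibility result says that for every such threshold, some search makes a false discovery almost certain. Earlier arguments estimate the threshold and show that the best score outgrows it. We give a proof that estimates nothing. It takes place in a market of fair coin flips, where positions are unrestricted and scores are t-statistics. The searcher learns the flips from its scores, then adds a constant to the profit of an earlier rule on every date. The covariance stays the same, and the t-statistic becomes as large as the searcher likes. First, this defeats every finite threshold computed from the trial count and the sample covariance, with probability exactly one. Second, if scores are returned exactly, two evaluations suffice. Third, we explain why the proof leaves the Gaussian model used earlier: in that model the claim is false for arbitrary thresholds, and holds for thresholds that grow slowly enough.

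## 1 INTRODUCTION

A discovery loop evaluates $M$ candidates on one dataset and chooses each in the light of earlier scores. A data-snooping correction then sets a critical value from $M$ and the estimated covariance $\hat\Sigma$ of the candidates. The main theorem of Anonymous (2026, Proposition 1) states that no rule of this form is safe. Whatever function of $(M,\hat\Sigma)$ is used, at whatever nominal level, and for any $\epsilon>0$, some adaptive searcher is declared successful with probability above $1-\epsilon$ when no candidate has any effect.

Any proof must supply a candidate class and a null distribution, since a class with one member leaves nothing to adapt. Anonymous (2026) use clusters of Gaussian scores and compare two growing maxima. The shortest alternative we know descends from Freedman (1983): evaluate many independent candidates, then combine them according to their scores. Both arguments need a lower bound on the best score, an upper bound on the critical value, and a limit in $M$. Because of the upper bound, neither reaches an arbitrary function of $(M,\hat\Sigma)$.

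We avoid all three steps by holding the critical value still while the score moves.

**Contributions.**

1. **One identity proves the theorem** (Proposition 1). With coin-flip returns on $T\ge2$ dates, unrestricted positions and t-statistic scores, every real-valued function of $M$ and the sample covariance has size exactly one against some searcher. That searcher makes $T+1$ evaluations, reports all of them, and reads only the signs of its scores.
2. **With exact scores, two evaluations suffice** (Proposition 2). A variant with standardised scores covers corrections that are given the true covariance, provided $T$ is chosen after the correction.
3. **Gaussian scores cannot give the unrestricted statement** (Proposition 3). For a finite-dimensional Gaussian field with unit variances, a threshold of about $\sqrt M$ is valid for every searcher. The classical argument defeats thresholds below $\theta\sqrt M$, for fixed $\theta<1$, as $M\to\infty$.

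Only Sections 3 and 3.1 are needed for the main theorem.

## 2 RELATED WORK

**Corrections under feedback.** The Reality Check (White, 2000) calibrates the best of a fixed list of strategies by resampling their returns. Anonymous (2026) formulate the impossibility result proved here and measure the failure in language-model search. Their proof sketch takes the critical value to be a quantile of a Gaussian maximum with the realised covariance. Gençay (2026) shows that a search can lower a deflated-Sharpe threshold by adding mediocre trials. That argument exploits one formula for the threshold. Ours leaves the threshold unchanged and so needs no formula.

**Screening and combining.** Freedman (1983) showed that a regression refitted on screened noise variables looks significant. The boosting attack of Blum & Hardt (2015) and the Gaussian lower bound of Wang et al. (2016) likewise aggregate many queries according to their observed scores. Proposition 3(b) is this known argument, included for comparison. Proposition 3(a) is the simultaneous bound of Scheffé (1953), used for post-selection inference by Berk et al. (2013), applied to a sequentially chosen subspace.

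**Reconstructing the data.** Accurate answers can reveal a dataset (Dinur & Nissim, 2003), and Dwork et al. (2015) point out that one further query can then overfit it. Xie (2018) reads leaderboard labels one coordinate at a time, and also all at once using powers of two as weights. We borrow both devices. Reconstruction alone does not prove the theorem, because the overfitted candidate enters $\hat\Sigma$ and an arbitrary correction may react to it. What we add is a final candidate whose score can be raised without changing $\hat\Sigma$. The shift invariance of covariance is elementary, but we have not seen it used for this purpose.

## 3 WHY THE COVARIANCE MISSES THE SEARCH

A dataset has $T\ge2$ observations. Each candidate $f$ produces a *column* $x_f\in\mathbb R^T$ of per-observation contributions, with mean $\bar x_f$ and sample variance $s_f^2$ (divisor $T-1$). Its score is the t-statistic

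$$S(f)=\sqrt T\,\bar x_f/s_f ,$$

taken to be $0$ if the column is constant. A *searcher* proposes $f_1,\dots,f_M$ in turn, seeing only its earlier proposals and their scores. It is *non-adaptive* if its list is independent of the data.

Let $\hat\Sigma$ be the sample covariance matrix of the $M$ realised columns. The usual estimate of the covariance of the t-statistics is the sample correlation matrix. That is a function of $\hat\Sigma$, so corrections based on it are included below.

**Definition 1 (Correction).** *A correction is any real-valued function $c(M,\hat\Sigma)$. It may depend on $T$ and on the nominal level $\alpha$. It rejects when $\max_{i\le M}S(f_i)>c(M,\hat\Sigma)$, and its size is the probability of rejection under the null.*

We assume no continuity, monotonicity or growth bound. The value must be finite, because a test with threshold $+\infty$ never rejects.

**Definition 2 (Coin-flip market).** *The returns $y_1,\dots,y_T$ are independent and uniform on $\{-1,1\}$. A candidate is a vector of positions $f\in\mathbb R^T$, and its column is its daily profit $x_f=(f_1y_1,\dots,f_Ty_T)$.*

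The global null holds in this market, since every fixed candidate has expected profit zero on every date. Replacing $y$ by $-y$ negates every score, and there are only $2^T$ datasets. The scores therefore form a mean-zero random field with finite covariances, as Anonymous (2026) require.

### 3.1 IMPOSSIBILITY

**Proposition 1 (Every correction has size one against some searcher).** *Consider the coin-flip market with any $T\ge2$. For every correction $c$ there is an adaptive searcher with $M=T+1$ such that, on every dataset,*

$$\max_{i\le M}S(f_i)>c(M,\hat\Sigma).$$

*In particular, the size exceeds $1-\epsilon$ for every $\alpha$ and every $\epsilon>0$.*

*Proof.* The searcher first proposes the standard basis vectors $e_1,\dots,e_T$. The column of $e_t$ has mean $y_t/T$ and sample variance $1/T$, so $S(e_t)=y_t$. The searcher now knows $y$, and proposes $f=e_1+Ly$ for a constant $L>0$. Since $y_t^2=1$,

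$$x_f=x_{e_1}+(L,\dots,L).\tag{1}$$

Adding a constant to a column changes no sample variance or covariance. Hence $\hat\Sigma$ does not depend on $L$, while $S(f)=y_1+TL$. Let $C$ be the largest value of $c(M,\hat\Sigma)$ over the $2^T$ datasets, and choose $L$ with $TL-1>C$. ∎

The correction sees the last candidate as a duplicate of the first. The same conclusion holds for two-sided tests, because $|S|\ge S$.

Anonymous (2026) also phrase their theorem as saying that the null law of the best score depends on how candidates are proposed, beyond $M$ and the covariances. Identity (1) gives this too.

**Corollary 1 (Same covariance, different maxima).** *In the coin-flip market with $M=T+1$, for every number $B$ there are two searchers with the same $\hat\Sigma$ on every dataset. One is non-adaptive and never scores above $1$. The other is adaptive and its best score always exceeds $B$.*

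*Proof.* Use the searcher above with $L=0$, and with $L>0$ such that $TL-1>B$. ∎

**Remark 1 (Bootstrap thresholds).** The proof applies to any finite critical value computed from the centred columns, such as a max-t quantile obtained by resampling their rows. If the computation also uses independent random numbers, the law of the critical value is still free of $L$. The size is then at least $\Pr(c<TL-1)$, which tends to one as $L\to\infty$.

**Remark 2 (Feedback is the cause).** The coin-flip market does admit ordinary corrections for fixed lists. When $2\log(M/\alpha)<T$, a Bonferroni-type threshold has size at most $\alpha$ for every non-adaptive searcher (Appendix A.1). Proposition 1 defeats that threshold along with the rest.

### 3.2 SMALLER BUDGETS, KNOWN COVARIANCE AND GAUSSIAN SCORES

The first $T$ evaluations serve only to reveal $y$, and one exact score can do the same. This also handles the reading of the theorem in which the correction receives the *true* covariance, as it does in the proof sketch of Anonymous (2026).

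**Proposition 2 (Two evaluations suffice).** *Suppose scores in the coin-flip market are returned exactly.*

*(a) The conclusion of Proposition 1 holds for every $T\ge2$ and every budget $M\ge2$.*

*(b) Restrict candidates to unit vectors and score them by $Z(f)=\langle f,y\rangle$, so that fixed candidates have mean zero, variance one and covariance $\langle f,g\rangle$. Let the critical value be a real-valued function $c(M,\Sigma)$, not depending on $T$, of the matrix $\Sigma=(\langle f_i,f_j\rangle)_{i,j\le M}$. If $T>3+c(2,I_2)^2$, then some searcher with $M=2$ exceeds it on every dataset.*

The proof is in Appendix A.2. Neither result uses Gaussian scores, and the next statement shows why.

**Proposition 3 (The Gaussian case).** *Let $y\sim N(0,I_d)$, let the candidates be the unit vectors of $\mathbb R^d$, and let $Z(f)=\langle f,y\rangle$.*

*(a) Let $q$ be the $(1-\alpha)$ quantile of $\chi^2_M$. For every $d$ and every searcher with budget $M$,*

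$$\Pr\Big(\max_{i\le M}|Z(f_i)|>\sqrt q\Big)\le\alpha.$$

*(b) Suppose the critical value is at most $\theta\sqrt M$ for a fixed $\theta<1$, all large $M$ and all covariance matrices. Then there are searchers, with $d=M-1$, against which its size tends to one as $M\to\infty$.*

The proof is in Appendix A.3. Every finite centred Gaussian field with unit variances embeds in this model, including the cluster field of Anonymous (2026). Since $\sqrt q$ depends only on $M$ and $\alpha$, part (a) shows that no such field can defeat every function of $(M,\hat\Sigma)$.

Part (b) covers the thresholds that their argument treats. Both Bonferroni's threshold and the exact quantile of the Gaussian maximum are at most $\sqrt{2\log(2M/\alpha)}$.

## 4 DISCUSSION

Table 1 compares the three arguments. The earlier two bound the threshold and then outgrow it. Identity (1) makes the magnitude of the threshold irrelevant, which is why the proof is both shorter and valid for every correction.

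| argument | scores | tools | critical values defeated | size |
|---|---|---|---|---|
| cluster search (Anonymous, 2026) | Gaussian | asymptotics of Gaussian maxima | about $\sqrt{2\log M}$ | tends to 1 |
| screen and combine (Proposition 3(b)) | Gaussian | law of large numbers, tail and union bounds | at most $\theta\sqrt M$, $\theta<1$ | tends to 1 |
| constant shift (Proposition 1) | t-statistics on coin flips | identity (1) | all finite values | equals 1 |

Table 1: What each argument uses and what it proves.

Like the original theorem, Proposition 1 asserts that a bad searcher exists. Ours is tailored to the correction through $C$, and it may take arbitrary positions on individual dates. It says nothing about how far a particular language model or formula grammar inflates a test. We also do not rederive the growth rate in Corollary 1 of Anonymous (2026), which concerns their own cluster searcher. By Proposition 3(a), that corollary needs a restriction on the critical value.

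Their remedy, rerunning the whole search on null data, is unaffected. A rerun would repeat the shift on each null dataset, and so would see what the covariance omits.

## REFERENCES

Anonymous. Feedback loops invalidate significance tests in LLM alpha mining. Submission to ICLR 2027, 2026.

Richard Berk, Lawrence Brown, Andreas Buja, Kai Zhang, and Linda Zhao. Valid post-selection inference. *Annals of Statistics*, 41(2):802–837, 2013.

Avrim Blum and Moritz Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

Irit Dinur and Kobbi Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

Cynthia Dwork, Vitaly Feldman, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Aaron Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

Bradley Efron. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302, 1969.

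David A. Freedman. A note on screening regression equations. *The American Statistician*, 37(2):152–155, 1983.

Eray Gençay. Can a search hold its own bar? In-loop deflation and its exploits in autonomous strategy discovery. arXiv:2611.14539, 2026.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Henry Scheffé. A method for judging all contrasts in the analysis of variance. *Biometrika*, 40:87–104, 1953.

Yu-Xiang Wang, Jing Lei, and Stephen E. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.

Halbert White. A reality check for data snooping. *Econometrica*, 68(5):1097–1126, 2000.

Cong Xie. Attack RMSE leaderboard: An introduction and case study. arXiv:1802.04947, 2018.

## A PROOFS FOR THE EXTENSIONS

### A.1 A VALID CORRECTION FOR FIXED LISTS

In the coin-flip market, take $f\ne0$ and put $u=\langle f,y\rangle/\|f\|$. Then

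$$\bar x_f=u\|f\|/T,\qquad (T-1)s_f^2=\|f\|^2(1-u^2/T).$$

Whenever the column is not constant, this gives

$$S(f)=\tau(u),\qquad \tau(u)=u\sqrt{\frac{T-1}{T-u^2}}.\tag{2}$$

The function $\tau$ is strictly increasing on $(-\sqrt T,\sqrt T)$. This reduction is classical (Efron, 1969).

Hoeffding's inequality (Hoeffding, 1963) states that $\Pr(\langle v,y\rangle>b)\le e^{-b^2/2}$ for a fixed unit vector $v$, independent fair signs $y_t$ and $b>0$. Take $b=\sqrt{2\log(M/\alpha)}$ and suppose $b<\sqrt T$. A constant column scores $0<\tau(b)$, so each fixed candidate exceeds $\tau(b)$ with probability at most $\alpha/M$. Conditioning on a non-adaptive list and applying the union bound shows that the threshold $\tau(b)$ has size at most $\alpha$. ∎

### A.2 PROOF OF PROPOSITION 2

Let $w=(1,2,4,\dots,2^{T-1})$. The number $\langle w,y\rangle$ determines $y$, because $(\langle w,y\rangle+2^T-1)/2$ has binary digits $(y_t+1)/2$.

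**(a)** The entries of $x_w$ have distinct absolute values, so $s_w>0$. By (2), $S(w)$ determines $\langle w,y\rangle$ and hence $y$. The searcher proposes $w$, then any $M-2$ fixed candidates, and finally $w+Ly$.

The last column is $x_w+(L,\dots,L)$. Thus $\hat\Sigma$ does not depend on $L$, and

$$S(w+Ly)=S(w)+L\sqrt T/s_w .$$

On each dataset this exceeds $c(M,\hat\Sigma)$ for all large $L$. There are finitely many datasets, so one $L$ serves for all of them.

**(b)** The searcher proposes $v=w/\|w\|$. Its score $a=\langle v,y\rangle$ determines $y$ and satisfies

$$a^2\le\frac{(2^T-1)^2}{(4^T-1)/3}<3 .$$

The searcher then proposes $g=(y-av)/\sqrt{T-a^2}$. This is a unit vector orthogonal to $v$, so $\Sigma=I_2$ on every dataset. Its score is

$$Z(g)=\sqrt{T-a^2}>\sqrt{T-3}>c(2,I_2).\qquad∎$$

### A.3 PROOF OF PROPOSITION 3

**(a)** Condition on the searcher's own randomness, so that it is deterministic. Append unused Gaussian coordinates if necessary, so that $d\ge M$.

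We construct orthonormal vectors $u_1,\dots,u_M$ and set $\xi_i=\langle u_i,y\rangle$, maintaining three properties at each step $i$:

1. Both $f_i$ and $u_i$ are functions of $\xi_1,\dots,\xi_{i-1}$.
2. The candidate $f_i$ lies in $V_i=\operatorname{span}(u_1,\dots,u_i)$.
3. Given $\xi_1,\dots,\xi_i$, the projection of $y$ onto $V_i^\perp$ is standard Gaussian on that subspace.

Start with $V_0=\{0\}$, and suppose the properties hold before step $i$. The earlier scores are functions of $\xi_1,\dots,\xi_{i-1}$, and therefore so is $f_i$. Let $u_i$ be the normalised projection of $f_i$ onto $V_{i-1}^\perp$. If that projection is zero, use instead the normalised projection of the first standard basis vector outside $V_{i-1}$. This gives properties 1 and 2.

Given $\xi_1,\dots,\xi_{i-1}$, the vector $u_i$ is a fixed unit vector in $V_{i-1}^\perp$. By property 3 at step $i-1$, the variable $\xi_i$ is conditionally standard normal and independent of the projection of $y$ onto $V_i^\perp$, which is again standard Gaussian. This gives property 3 at step $i$. It also shows that $\xi_1,\dots,\xi_M$ are independent standard normals.

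Every $f_i$ is a unit vector in $V_M$, so Cauchy–Schwarz yields

$$\max_{i\le M}Z(f_i)^2\le\xi_1^2+\dots+\xi_M^2 .$$

The right-hand side has law $\chi^2_M$, and so exceeds $q$ with probability $\alpha$.

**(b)** With $d=M-1$, the searcher proposes $e_1,\dots,e_d$, whose scores are the coordinates of $y$, and then $y/\|y\|$. The last score is $\|y\|$. By the law of large numbers $\|y\|^2/M\to1$ in probability, so $\Pr(\|y\|>\theta\sqrt M)\to1$. ∎
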